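\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation*}{Notation}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Bias}{Bias}

\begin{document}

\title{\bf Optimal Decay of Correlation in Network Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rebeschini and Tatikonda showed that, on an expander, the effect of a local perturbation on a min-cost flow decays exponentially with the distance. We determine the worst-case decay exactly. For costs with condition number $Q$, on a graph whose random walk has second eigenvalue at most $\lambda$, the optimal rate $\rho$ solves $(1-\rho)^2/(2\rho)=(1-\lambda)/(Q\lambda)$. In terms of the volume of a suitable neighborhood of the perturbation, chosen without knowing the costs, the decay is polynomial with exponent $\sqrt Q/(1+Q)$. This exponent depends on neither the degree nor the spectral gap, and no larger one is valid for all expanders. We then show that symmetry can replace expansion: on every vertex-transitive graph the decay is polynomial with exponent at least a universal constant times $1/\sqrt Q$, and this order is optimal. All the upper bounds hold for finite perturbations and control the bias of a localized problem.
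\end{abstract}

\section{Introduction}

Large network optimization problems are often solved repeatedly, with data that change in a few places at a time. The work needed for an update depends on how far such a change propagates through the optimal solution. This is a property of the problem itself, and it is natural to ask for its worst-case behavior in terms of the network and of the conditioning of the costs.

Rebeschini and Tatikonda \cite{RT} studied this question for the min-cost flow problem, using the sensitivity of the optimal flow as a notion of correlation. Their decay of correlation theorem \cite[Theorem 4]{RT} bounds the sensitivity at distance $r$ by a multiple of $\tilde\lambda^r$. Here $\tilde\lambda$ is the second largest eigenvalue in magnitude of a random walk weighted by the inverse Hessian of the cost. If the graph is regular, the corresponding eigenvalue of its simple random walk is $\lambda$, and the costs have condition number $Q$, the rate they derive is $Q-1+Q\lambda$. It is smaller than one only if $Q<2$. They conjectured polynomial decay on grid-like graphs.

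Exponential decay of sensitivity has since been established for linearly constrained convex programs by Brown et al.\ \cite{Brown}, and for graph-structured nonlinear programs by Shin, Anitescu and Zavala \cite{SAZ}. The best rate we know of for flows is the Chebyshev rate of \cite[Theorem III.3]{Brown}, which goes back to \cite{DMS}. When applied to the Laplacian on the complement of the constants, it reads
\begin{equation}\label{eq:cheb}
\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \chi=Q\,\frac{1+\lambda}{1-\lambda}.
\end{equation}
A rate $\rho$ on a graph of degree $k$ translates, as in \cite[Section 5.4]{RT}, into decay like the power $\log(1/\rho)/\log k$ of the inverse volume of a ball. This exponent tends to zero when the gap closes or the degree grows. Without expansion, polynomial decay on $\mathbb Z^d$ follows from elliptic regularity theory (see \cite{MO}), which uses volume doubling. For electrical flows on general graphs there are localization bounds that hold on average over the perturbed edge \cite{SRS}. Our concern is with bounds that hold for each perturbation.

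We summarize our four contributions. The proofs are collected in the appendices.

\textbf{1) The optimal rate in distance.} In Section \ref{sec:dist} we show that the worst-case rate on expanders is the number $\rho_\star=\rho_\star(\lambda,Q)\in(0,1)$ defined by
\begin{equation}\label{eq:rho}
\frac{(1-\rho_\star)^2}{2\rho_\star}=\frac{1-\lambda}{Q\lambda}.
\end{equation}
This holds for all $Q\ge1$ and $\lambda\in(0,1)$, and the upper bound needs only a one-sided spectral gap. The rate is strictly smaller than \eqref{eq:cheb} whenever $Q>1$. It tends to zero with $\lambda$, whereas \eqref{eq:cheb} tends to $(\sqrt Q-1)/(\sqrt Q+1)$.

\textbf{2) The optimal exponent in volume.} In Section \ref{sec:vol} we replace balls by level sets of a Green's function. The decay in volume then has exponent
\begin{equation}\label{eq:theta}
\theta_\star(Q):=\frac{\sqrt Q}{1+Q},
\end{equation}
up to a logarithmic factor. The degree plays no role, and the gap enters only the prefactor. We construct bounded-degree expanders on which no choice of sets that is independent of the costs achieves a prescribed larger exponent.

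\textbf{3) Locality without expansion.} In Section \ref{sec:trans} we prove polynomial decay, in volume and in distance, on every vertex-transitive graph. The exponent is a universal constant times $1/\sqrt Q$, which is the optimal order. No assumption is made on the gap, the growth or the degree. Thus the behavior conjectured in \cite{RT} for grids holds on all finite Cayley graphs.

\textbf{4) Localized algorithms.} In Section \ref{sec:alg} we deduce that reoptimization on an expander to relative error $\varepsilon$ takes $\varepsilon^{-(\sqrt Q+1/\sqrt Q)}$ operations, up to logarithmic factors, on a precomputed region.

The upper bounds use Agmon's method of exponential weights \cite{Agmon}; see \cite{KP} for graphs. The second result rests on a Hardy inequality that is uniform over a range of conductances (Lemma \ref{lem:hardy}). Its case $Q=1$ is a form of the known inequality associated with the square root of a superharmonic function \cite{KPP}, and that case alone would give the exponent $1/(2\sqrt Q)$. The third result uses the spectral embedding of Lyons and Oveis Gharan \cite{LO} to prove a Poincar\'e inequality summed over scales, followed by an iteration of hole-filling type \cite{Widman}.

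\begin{notation*}
Throughout, $G=(V,E)$ is a finite connected simple graph with arbitrarily oriented edges, incidence matrix $A\in\mathbb R^{V\times E}$, and reference weights $w_e>0$. Let $W$ be the weighted adjacency matrix, $d_v$ the weighted degree, $D:=\operatorname{diag}(d)$, $L:=D-W$, and $\vol(U):=\sum_{v\in U}d_v$. Let $\lambda_2$ be the second largest eigenvalue of $D^{-1}W$. For $e=(v,v')$ and $h\in\mathbb R^V$ let $\nabla_eh:=h_v-h_{v'}=(A^Th)_e$. For positive conductances $c$ put
\[
\E_c(h,h'):=\sum_ec_e\nabla_eh\nabla_eh'=h^TL_ch',\qquad \E_c(h):=\E_c(h,h),\qquad \E:=\E_w.
\]
For flows, $\|x\|_F^2:=\sum_{e\in F}x_e^2/w_e$ and $\|x\|:=\|x\|_E$. For functions, $|h|_S^2:=\sum_{v\in S}h_v^2$ and $\|h\|_D^2:=\sum_vd_vh_v^2$. We write $\out(U)$ for the set of edges with no endpoint in $U$, $\one_U$ and $\one_v$ for indicator vectors, and $[s]_a^b:=\min\{b,\max\{a,s\}\}$.
\end{notation*}

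\section{Sensitivity to finite perturbations}\label{sec:sens}

For an external flow $b\in\mathbb R^V$ with zero sum, let $x^\star(b)$ minimize $\sum_ef_e(x_e)$ subject to $Ax=b$. We call the costs \emph{$Q$-conditioned} if each $f_e$ is differentiable and
\begin{equation}\label{eq:cond}
\frac1{Qw_e}\le\frac{f_e'(s)-f_e'(t)}{s-t}\le\frac1{w_e}\qquad\text{for all }s\ne t.
\end{equation}
After division by $\beta$, the assumption $\alpha\le f_e''\le\beta$ of \cite{RT} gives \eqref{eq:cond} with unit weights and $Q=\beta/\alpha$. Optimality provides prices $\nu(b)\in\mathbb R^V$, unique up to a constant, with $f_e'(x^\star(b)_e)=\nabla_e\nu(b)$.

Let $Z\subseteq V$ be nonempty. A \emph{perturbation on $Z$} is a vector $p$ that has zero sum and vanishes outside $Z$. Its effects on flows and prices are
\[
y:=x^\star(b+p)-x^\star(b),\qquad u:=\nu(b+p)-\nu(b).
\]
We localize the perturbed problem by keeping the old prices outside a region.

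\begin{definition}[Localized problem]\label{def:local}
For $U\supseteq Z$, let $x^U$ minimize
\[
\sum_ef_e(x_e)-\sum_{v\notin U}\nu(b)_v(Ax)_v\quad\text{subject to}\quad (Ax)_v=b_v+p_v\ \text{ for }v\in U,
\]
and let $\Bias(U):=x^\star(b+p)-x^U$.
\end{definition}

The flow $x^U$ agrees with $x^\star(b)$ on $\out(U)$, so only the edges that meet $U$ are updated. The next lemma reduces both decay of correlation and the bias to a linear approximation problem.

\begin{lemma}[Reduction to conductances]\label{lem:red}
For $Q$-conditioned costs there are $c_e\in[w_e,Qw_e]$ such that $y_e=c_e\nabla_eu$ and $L_cu=p$. Moreover $\E_c(u)\le\|y\|^2\le Q\E_c(u)$. For $U\supseteq Z$ define
\[
\B(U)^2:=\min\{\E_c(h):h-u\text{ is constant on }V\setminus U\}.
\]
Then $\B(U)\le\|y\|$ and
\begin{equation}\label{eq:red}
\|y\|_{\out(U)}\le\|\Bias(U)\|\le Q\,\B(U).
\end{equation}
Removing the connected components of $U$ that miss $Z$ does not change $\B(U)$.
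\end{lemma}

We state our bounds relative to the total response $\|y\|$. If $\lambda_2\le\lambda<1$, then
\begin{equation}\label{eq:gap}
(1-\lambda)\|h\|_D^2\le\E(h)\qquad\text{whenever }d^Th=0.
\end{equation}
Since $\E_c(u)=p^Tu$, Cauchy--Schwarz then gives
\begin{equation}\label{eq:total}
\|y\|^2\le\frac{Q}{1-\lambda}\sum_{v\in Z}\frac{p_v^2}{d_v}.
\end{equation}
Similarly, on any graph with unit weights, $p=\one_v-\one_{v'}$ gives $\|y\|^2\le Q\dist(v,v')$.

\section{Locality on expanders}

\subsection{Decay of correlation in distance}\label{sec:dist}

For an integer $r\ge1$ let $U_r:=\{v:\dist(v,Z)<r\}$. Then $\out(U_r)$ consists of the edges at distance at least $r$ from $Z$.

\begin{theorem}[Optimal rate]\label{thm:dist}
Let $\lambda\in(0,1)$ and $Q\ge1$, and let $\rho_\star$ be given by \eqref{eq:rho}.
\begin{enumerate}[(a)]
\item For each $\rho\in(\rho_\star,1)$ there is $C=C(\lambda,Q,\rho)$ with the following property. For every weighted graph with $\lambda_2\le\lambda$, all $Q$-conditioned costs, every $b$, every perturbation on any set $Z$, and every $r\ge1$,
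\[
\|y\|_{\out(U_r)}\le\|\Bias(U_r)\|\le C\rho^r\|y\|.
\]
\item For each $\rho\in(0,\rho_\star)$ there is $k$ such that no bound $|y_e|\le C\rho^{\dist(e,Z)}\|y\|$ holds uniformly over the following instances. The graph is $k$-regular with unit weights, all nontrivial eigenvalues of $D^{-1}W$ lie in $[-\lambda,\lambda]$, the costs are quadratic and $Q$-conditioned, and $Z$ consists of two adjacent vertices.
\end{enumerate}
\end{theorem}

Part (a) sharpens the rate in \cite[Theorem 4]{RT} under that theorem's own hypotheses. Indeed, by \cite[Theorem 3]{RT}, the derivative of $x^\star$ at $b$ in the direction $p$ is the response $y$ for the costs $x^2/(2w_e)$, where $w_e=1/f_e''(x^\star(b)_e)$. These costs have $Q=1$, so (a) and \eqref{eq:total} apply with any rate above
\[
\rho_\star(\tilde\lambda,1)=\frac{\tilde\lambda}{1+\sqrt{1-\tilde\lambda^2}}<\tilde\lambda.
\]

To compare with \eqref{eq:cheb}, note that the Chebyshev rate $\rho$ satisfies
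\[
\frac{(1-\rho)^2}{2\rho}=\frac{2}{\chi-1}=\frac{1-\lambda}{Q\lambda+(Q-1)(1-\lambda)/2}.
\]
So it equals $\rho_\star$ for $Q=1$ and is larger for all $Q>1$. For example, if $\lambda=0.1$ and $Q=4$, then \eqref{eq:cheb} is about $0.377$ and $\rho_\star$ is about $0.158$.

\subsection{Decay of correlation in volume}\label{sec:vol}

The cost of an update depends on the volume of the updated region, and for this purpose balls can be a poor choice. Given $\kappa\in(0,1]$, let
\begin{equation}\label{eq:green}
g:=2(L+\kappa D)^{-1}D\one_Z.
\end{equation}
Up to a constant factor, $g_v$ is the expected number of visits to $Z$ by a random walk from $v$ that is killed with probability $\kappa/(1+\kappa)$ at each step. We use the level sets of $g$.

\begin{theorem}[Optimal volume exponent]\label{thm:vol}
Let $Q\ge1$, and let $\theta_\star=\theta_\star(Q)$ be given by \eqref{eq:theta}.
\begin{enumerate}[(a)]
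\item Suppose that $\lambda_2\le\lambda$ with $\lambda\in(0,1)$. Let $M\ge1$ and $\epsilon\in(0,1)$. There is a set $U\supseteq Z$ with $\vol(U)\le M\vol(Z)$ such that, for all $Q$-conditioned costs, every $b$ and every perturbation on $Z$,
\[
\|y\|_{\out(U)}\le\|\Bias(U)\|\le\frac{2Q}{\epsilon}\big((1-\lambda)M\big)^{-(1-\epsilon)\theta_\star}\|y\|.
\]
\item For each $\theta>\theta_\star$ there are $k$ and $\lambda<1$ such that the following holds for arbitrarily large $M$. There is a graph with unit weights, degrees at most $k$ and $\lambda_2\le\lambda$, and a nonzero perturbation on a set $Z$, such that for every $U$ with $\vol(U)\le M\vol(Z)$ some quadratic $Q$-conditioned costs give
\[
\|y\|_{\out(U)}\ge M^{-\theta}\|y\|.
\]
\end{enumerate}
\end{theorem}

For $M\ge3$, the choice $\epsilon=1/\log M$ turns (a) into
\begin{equation}\label{eq:log}
\|\Bias(U)\|\le C(\lambda,Q)\,M^{-\theta_\star}(\log M)\,\|y\|.
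\end{equation}
In (b) the set $Z$ grows with $M$, and $U$ is chosen before the costs, as the balls in \cite{RT} are. The lower bound does not apply to methods that grow the region while inspecting the costs, such as push methods \cite{ACL}.

\section{Locality without expansion}\label{sec:trans}

We now drop the spectral assumption and require instead that the automorphisms of $G$ act transitively on $V$.

\begin{theorem}[Decay of correlation for transitive graphs]\label{thm:trans}
There is a universal constant $\gamma_0>0$ with the following property. Let $G$ be vertex-transitive with unit weights, let $Z$ be connected, and let $N\ge\vol(Z)$. There is a connected set $U\supseteq Z$ with $\vol(U)\le N$ such that, for every $Q\ge1$, all $Q$-conditioned costs, every $b$ and every perturbation on $Z$,
\[
\|y\|_{\out(U)}\le\|\Bias(U)\|\le4Q\left(\frac{\vol(Z)^{20}}{N}\right)^{\gamma_0/\sqrt Q}\|y\|.
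\]
\end{theorem}

The costs and the external flow need no symmetry. If $N=r$ is an integer, then $U\subseteq U_r$, because $U$ is connected and has at most $r$ vertices. Hence the same bound holds for $\|y\|_{\out(U_r)}$, which is polynomial decay in the distance. On the cycle with $n$ vertices the response far from the perturbation is flat, as observed in \cite{RT}. This is consistent with the theorem, since for a fixed perturbation that part of the response has norm $O(n^{-1/2})$.

The order $1/\sqrt Q$ cannot be improved. This follows from a discrete form of the classical checkerboard example of Piccinini and Spagnolo \cite{PS}.

\begin{proposition}[Slow decay on the grid]\label{prop:grid}
Let $G=\mathbb Z_m^2$ with $m$ even, $Z=\{(-1,0),(0,0),(1,0)\}$ and $p=\one_{(1,0)}-\one_{(-1,0)}$. For each $Q\ge1$ there are quadratic $Q$-conditioned costs such that
\[
\|y\|_{\out(U_r)}\ge C(Q)^{-1}\,r^{-4/(3\sqrt Q)}\|y\|\qquad\text{for }1\le r\le m/10.
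\]
\end{proposition}

\section{Localized algorithms}\label{sec:alg}

Assume that $x^\star(b)$ and $\nu(b)$ are known. The localized problem can be solved by adjusting the prices in $U$. Start from $z^0=0$, keep $z^t=0$ outside $U$, and set
\begin{equation}\label{eq:alg}
x^t_e:=(f_e')^{-1}\big(\nabla_e(\nu(b)+z^t)\big),\qquad
z^{t+1}_v:=z^t_v-\frac{(Ax^t-b-p)_v}{2Qd_v}\quad(v\in U).
\end{equation}
Following \cite{RT}, we split the error $x^\star(b+p)-x^t$ into the bias and the variance $x^U-x^t$.

\begin{proposition}[Variance]\label{prop:alg}
Suppose that the costs are $Q$-conditioned and $\lambda_2\le\lambda<1$. If $\vol(U)\le\vol(V)/2$ or $U=V$, then
\[
\|x^U-x^t\|\le\frac{2Q}{\sqrt{1-\lambda}}\,e^{-t(1-\lambda)/(4Q)}\|y\|.
\]
\end{proposition}

With unit weights, one iteration takes $O(\vol(U))$ arithmetic operations and evaluations of $(f_e')^{-1}$. Take $U$ from Theorem \ref{thm:vol}, and replace it by $V$ if it has more than half of the volume. By \eqref{eq:log}, for fixed $\lambda$ and $Q$, error $\varepsilon\|y\|$ is reached after
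\[
\vol(Z)\,\varepsilon^{-(\sqrt Q+1/\sqrt Q)}\operatorname{polylog}(1/\varepsilon)
\]
operations. This count excludes the computation of $U$, which is done once and serves all costs, all external flows and all perturbations on $Z$.

\begin{remark}[Boundary conditions]
The localized problem of \cite{RT} freezes the flows outside a subgraph, so its bias is a different quantity from ours. We freeze prices because a neighborhood in an expander may be a tree, where frozen flows leave nothing to optimize. In exchange, $x^U$ may violate conservation at the outer neighbors of $U$. The violation is $A\Bias(U)$, so it is controlled by the same estimates. The bounds on $\|y\|_{\out(U)}$ do not involve this choice.
\end{remark}

\section{Conclusions}

We have determined the worst-case decay of correlation for min-cost flows on expanders, both as a rate in the distance and as an exponent in the volume. On vertex-transitive graphs we have determined the worst-case exponent up to a universal factor. Our proof gives $\gamma_0=10^{-5}$, which we have not tried to optimize. The best exponent for transitive graphs, and the best rate for expanders of a prescribed degree, remain open.

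\appendix

\section{Energy estimates}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Subtracting the optimality conditions gives $f_e'(x^\star(b)_e+y_e)-f_e'(x^\star(b)_e)=\nabla_eu$. By \eqref{eq:cond}, $y_e=c_e\nabla_eu$ for some $c_e\in[w_e,Qw_e]$. Hence $L_cu=Ay=p$, and $\E_c(u)=\sum_ey_e^2/c_e$ lies between $\|y\|^2/Q$ and $\|y\|^2$. Taking $h=u$ shows that $\B(U)\le\|y\|$.

The localized problem is strongly convex and feasible. Its optimality conditions are $f_e'(x^U_e)=\nabla_e(\nu(b)+\hat u)$, for some $\hat u$ supported on $U$. So $x^U=x^\star(b)$ on $\out(U)$, which gives the first inequality in \eqref{eq:red}. Put $q:=\Bias(U)$. Then $Aq$ vanishes on $U$ and has zero sum, and \eqref{eq:cond} gives $q_e\nabla_e(u-\hat u)\ge q_e^2/(Qw_e)$. If $h-u$ is constant outside $U$, then so is $h-u+\hat u$, which is therefore orthogonal to $Aq$. Thus
\[
\|q\|^2/Q\le q^T\nabla(u-\hat u)=q^T\nabla h\le\|q\|\,\E_c(h)^{1/2}.
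\]
This proves the second inequality.

Finally, $\B(U)^2$ is the minimum of $\E_c(u-\psi)=\E_c(u)-2p^T\psi+\E_c(\psi)$ over $\psi$ supported on $U$. Setting $\psi$ to zero on a component that misses $Z$ preserves $p^T\psi$ and does not increase $\E_c(\psi)$.
\end{proof}

For $\phi,h\in\mathbb R^V$ define
\[
\mathcal R_c(\phi,h):=\sum_{e=(v,v')}4c_e\sinh^2(\nabla_e\phi/2)\,|h_vh_{v'}|.
\]
By convexity, $\sinh(ts)\le t\sinh s$ for $s\ge0$ and $t\in[0,1]$. We use this without further comment. The next lemma is the discrete Agmon estimate.

\begin{lemma}\label{lem:agmon}
Let $\phi=0$ on $Z$ and $\phi=\Phi$ outside $U$, where $\Phi$ is a constant. Suppose that for some $a\in\mathbb R$ and $\eta>0$ the function $h:=e^\phi(u-a)$ satisfies $\mathcal R_c(\phi,h)\le(1-\eta)\E_c(h)$. Then $\B(U)\le\eta^{-1/2}e^{-\Phi}\|y\|$.
\end{lemma}

\begin{proof}
For $e=(v,v')$, expanding both sides shows that
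\[
(\nabla_eh)^2=\nabla_eu\,\nabla_e\big(e^{2\phi}(u-a)\big)+4\sinh^2(\nabla_e\phi/2)\,h_vh_{v'}.
\]
Since $\phi=0$ on $Z$, we have $\E_c(u,e^{2\phi}(u-a))=p^T(u-a)=\E_c(u)$. Hence $\E_c(h)\le\E_c(u)+\mathcal R_c(\phi,h)$, and so $\eta\E_c(h)\le\|y\|^2$. The function $e^{-\Phi}h$ equals $u-a$ outside $U$, so it is admissible in the definition of $\B(U)$.
\end{proof}

\begin{lemma}[Hardy inequality for a range of conductances]\label{lem:hardy}
Let $g>0$ satisfy $(L+\kappa D)g\ge0$, where $\kappa\ge0$. If $w\le c\le Qw$, then for every $h\in\mathbb R^V$,
\[
\mathcal R_c\big(\theta_\star(Q)\log g,\,h\big)\le\E_c(h)+\kappa\|h\|_D^2.
\]
\end{lemma}

\begin{proof}
Replacing $h$ by $|h|$, we may assume $h\ge0$. Let $\ell:=Q/(1+Q)$. Fix $e=(v,v')$, and put $\delta:=|\nabla_e\log g|$ and $s:=\ell w_e/c_e$. Then $\frac1{1+Q}\le s\le\frac Q{1+Q}$, so $s(1-s)\ge\theta_\star^2$. We have
\[
(\nabla_eh)^2-s\,\nabla_eg\,\nabla_e(h^2/g)
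=\Big(1-s+s\frac{g_{v'}}{g_v}\Big)h_v^2+\Big(1-s+s\frac{g_v}{g_{v'}}\Big)h_{v'}^2-2h_vh_{v'}.
\]
Since $2\theta_\star\le1$, the product of the two coefficients in parentheses is
\[
1+4s(1-s)\sinh^2(\delta/2)\ge1+\sinh^2(\theta_\star\delta)=\cosh^2(\theta_\star\delta).
\]
By the arithmetic-geometric mean inequality,
\[
(\nabla_eh)^2-s\,\nabla_eg\,\nabla_e(h^2/g)\ge2(\cosh(\theta_\star\delta)-1)h_vh_{v'}=4\sinh^2(\theta_\star\delta/2)\,h_vh_{v'}.
\]
Multiply by $c_e$ and sum over $e$. This gives $\mathcal R_c(\theta_\star\log g,h)\le\E_c(h)-\ell\sum_vh_v^2(Lg)_v/g_v$. Finally, $-(Lg)_v/g_v\le\kappa d_v$ and $\ell\le1$.
\end{proof}

We also need some properties of the function $g$ in \eqref{eq:green}.

\begin{lemma}\label{lem:level}
The function $g$ is positive, and $g\ge1$ on $Z$. For $s\in(0,1)$, the set $U=\{g>s\}$ satisfies $\vol(U)\le2\vol(Z)/(\kappa s)$. It is connected if $Z$ is connected.
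\end{lemma}

\begin{proof}
Positivity follows from the Neumann series for $((1+\kappa)D-W)^{-1}$. For $v\in Z$ we then have $(1+\kappa)d_vg_v\ge2d_v$. Summing the equation for $g$ over $V$ gives $\kappa\,d^Tg=2\vol(Z)$, and the volume bound follows. At a vertex where $g$ attains its maximum over a component of $U$ we have $Lg\ge0$, hence $(L+\kappa D)g>0$. So every component of $U$ meets $Z$.
\end{proof}

\section{Decay in distance}

\begin{proof}[Proof of Theorem \ref{thm:dist}(a)]
Write $\rho=e^{-\sigma}$ and $t:=\cosh\sigma-1=(1-\rho)^2/(2\rho)$. Since $\rho>\rho_\star$, we have $Qt\lambda<1-\lambda$. Choose $\delta\in(0,1)$ such that
\[
\eta:=1-\frac{Qt(\lambda+\delta)}{1-\lambda}>0.
\]
Let $\pi:=\vol(\cdot)/\vol(V)$. Call an integer $i\ge0$ \emph{heavy} if both
\[
X_i:=\{v:\dist(v,Z)\le i+1\}\quad\text{and}\quad Y_i:=\{v:\dist(v,Z)\ge i\}
\]
have $\pi$-measure greater than $\delta/2$. Otherwise call it \emph{light}.

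We first bound the number of heavy integers. Suppose that $i$ and $i'=i+m+2$ are heavy, with $m\ge0$. The lazy walk $(I+D^{-1}W)/2$ cannot go from $X_i$ to $Y_{i'}$ in $m$ steps, and its nontrivial eigenvalues lie in $[0,(1+\lambda)/2]$. Expanding the two indicators in eigenvectors gives
\[
\pi(X_i)\pi(Y_{i'})\le\Big(\frac{1+\lambda}2\Big)^m\sqrt{\pi(X_i)\pi(Y_{i'})}.
\]
Thus $\delta/2\le e^{-m(1-\lambda)/2}$, and at most $m_0:=3+2\log(2/\delta)/(1-\lambda)$ integers are heavy.

Define
\[
\phi_v:=\sigma\cdot\#\{\text{light }i:\ i<\min(r,\dist(v,Z))\}.
\]
Then $\phi=0$ on $Z$, and outside $U_r$ it equals a constant $\Phi\ge\sigma(r-m_0)$. Let $S$ be the set of vertices at distance $i$ or $i+1$ from $Z$ for some light $i$. Both families $(X_i)$ and $(Y_i)$ are nested, so $\pi(S)\le\delta$. An edge with $\nabla_e\phi\ne0$ has both endpoints in $S$, and for such an edge $4\sinh^2(\nabla_e\phi/2)=2t$.

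Choose $a$ so that $h=e^\phi(u-a)$ satisfies $d^Th=0$, and put $\zeta:=|h|\one_S$. Then
\[
\mathcal R_c(\phi,h)\le Qt\,\zeta^TW\zeta
\le Qt\Big(\lambda\|\zeta\|_D^2+\frac{(d^T\zeta)^2}{\vol(V)}\Big)
\le Qt(\lambda+\delta)\|h\|_D^2.
\]
By \eqref{eq:gap} this is at most $(1-\eta)\E_c(h)$. Lemmas \ref{lem:red} and \ref{lem:agmon} give the claim with $C=Q\eta^{-1/2}\rho^{-m_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}(b)]
We use the following result of \cite{LPS}. For infinitely many $k$ there are $k$-regular graphs of arbitrarily large girth whose adjacency matrix has norm at most $2\sqrt{k-1}$ on the complement of the constants. Put $j:=\lfloor(\lambda k-4\sqrt k)/2\rfloor$. Fix such a $k$, large enough that $j\ge1$ and $\rho':=\rho_\star(2j/k,Q)>\rho$.

\textbf{The graph.} Let $r\ge2$ and $\ell\ge1$. Take one of these graphs, $H$, and a set $Y$ of $2rj$ vertices. We require that the girth and all distances between vertices of $Y$ exceed $2(r+3\ell)+2$. At each vertex of $Y$, delete $2j$ edges and pair up their other endpoints by $j$ new edges. Split $Y$ into $2r$ cyclically ordered groups of size $j$, and join consecutive groups by complete bipartite graphs. Call these last edges \emph{strong}.

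The resulting graph $G$ is simple and $k$-regular. We have removed disjoint stars and added a matching and a $2j$-regular graph. So the adjacency matrix of $G$ has norm at most
\[
2\sqrt{k-1}+\sqrt{2j}+1+2j\le\lambda k
\]
on the complement of the constants. Let $c_e=Q$ on strong edges and $c_e=1$ elsewhere, and take $f_e(x)=x^2/(2c_e)$. The pseudoinverse $L_c^+$ has norm at most $1/((1-\lambda)k)$.

\textbf{An upper bound on an entry of $L_c^+$.} Pick $v_0,v_0'\in Y$ in opposite groups. Let $v_0,\dots,v_\ell$ and $v_0',\dots,v_\ell'$ be non-backtracking paths in $H$ that start with undeleted edges. We claim that
\[
\dist_G(v_i,v'_{i'})\ge r+i+i'.
\]
Indeed, a walk from $v_i$ with at most $r+2\ell$ steps stays in the union of the $H$-balls of radius $r+3\ell$ around $Y$. Within this union, the branches containing the two paths are attached only at $v_0$ and $v_0'$, and different balls are joined only by strong edges.

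Suppose that the bound in (b) holds with a uniform constant. For the unit perturbation across an edge $e$ we have $\|y\|\le\sqrt Q$ and $y=\operatorname{diag}(c)A^TL_c^+A_{\cdot e}$. Hence $|(A^TL_c^+A)_{e'e}|\le C\sqrt Q\rho^{\dist(e,e')}$. Summing along the two paths gives
\[
|(\one_{v_0}-\one_{v_i})^TL_c^+(\one_{v_0'}-\one_{v'_{i'}})|\le C'\rho^r,\qquad C':=C\sqrt Q/(1-\rho)^2.
\]
Average over $1\le i,i'\le\ell$. The vectors $\ell^{-1}\sum_i\one_{v_i}$ and $\ell^{-1}\sum_i\one_{v_i'}$ have Euclidean norm $\ell^{-1/2}$, so
\begin{equation}\label{eq:upper}
(L_c^+)_{v_0v_0'}\le C'\rho^r+3\|L_c^+\|\,\ell^{-1/2}.
\end{equation}

\textbf{A lower bound on the same entry.} Let $\bar L$ be the principal submatrix of $L_c$ on $Y$. It does not depend on $\ell$ or $H$. For $\epsilon>0$, the Neumann series and the spectral theorem give
\[
(\bar L+\epsilon I)^{-1}_{v_0v_0'}\le(L_c+\epsilon I)^{-1}_{v_0v_0'}\le(L_c^+)_{v_0v_0'}+\frac1{\epsilon|V|}+\epsilon\|L_c^+\|^2.
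\]
Take $\epsilon=|V|^{-1/2}$ and let $\ell\to\infty$ with $r$ fixed. Then $|V|\to\infty$, and \eqref{eq:upper} yields $\bar L^{-1}_{v_0v_0'}\le C'\rho^r$.

The diagonal entries of $\bar L$ equal $2jQ+k-2j=Qj(\rho'+1/\rho')$. Let $n_t$ be the number of nearest-neighbor walks of length $t$ from $0$ to $r$ in $\mathbb Z$. At least $j^{t-1}n_t$ walks of length $t$ go from $v_0$ to $v_0'$ along strong edges. Therefore
\[
\bar L^{-1}_{v_0v_0'}\ge\frac1{Qj^2}\sum_{t}\frac{n_t}{(\rho'+1/\rho')^{t+1}}=\frac1{Qj^2}\,\frac{\rho'^{\,r}}{1/\rho'-\rho'}.
\]
Since $\rho'>\rho$, this is a contradiction for large $r$.
\end{proof}

\section{Decay in volume}

\begin{proof}[Proof of Theorem \ref{thm:vol}(a)]
Let $\kappa:=\epsilon(1-\lambda)$, $s:=2/(\kappa M)$ and $\sigma:=(1-\epsilon)\theta_\star$. Since $\sigma\le1/2$, by Lemma \ref{lem:red} it suffices to find $U$ with $\B(U)\le\epsilon^{-1/2}s^\sigma\|y\|$. If $s\ge1$, take $U=Z$. Otherwise take $U=\{g>s\}$, which has the required volume by Lemma \ref{lem:level}.

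Put $\phi:=-\sigma\log[g]_s^1$. Then $\phi=0$ on $Z$, $\phi=\sigma\log(1/s)$ outside $U$, and $|\nabla\phi|\le\sigma|\nabla\log g|$. Choose $a$ so that $h=e^\phi(u-a)$ satisfies $d^Th=0$. By Lemma \ref{lem:hardy} and \eqref{eq:gap},
\[
\mathcal R_c(\phi,h)\le(1-\epsilon)^2\big(\E_c(h)+\kappa\|h\|_D^2\big)\le(1-\epsilon)^2(1+\epsilon)\E_c(h)\le(1-\epsilon)\E_c(h).
\]
Now apply Lemma \ref{lem:agmon}.
\end{proof}

For the lower bound we use a layered graph whose layers grow slowly. The edges have two types, corresponding to the extreme values of $s$ in the proof of Lemma \ref{lem:hardy}.

\begin{proof}[Proof of Theorem \ref{thm:vol}(b)]
\textbf{Parameters.} Choose a rational $K\in[1,\sqrt Q]$ with $\theta_\star(K^2)<\theta$, and a small rational $\gamma>0$. Set
\[
c_1:=1,\qquad c_2:=K^2,\qquad t_1:=\frac{K(K+1)}{K^2+1},\qquad t_2:=\frac{K+1}{K^2+1},
\]
and put $\xi_j:=1-\gamma t_j$ and $\kappa_j:=c_jt_j$ for $j=1,2$. Note that $1\le\kappa_1\le\kappa_2=K\kappa_1\le K^2$. Let $P$ be the $2\times2$ stochastic matrix with
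\[
P_{12}:=\frac{\gamma}{(K^2+1)\xi_1},\qquad P_{21}:=\frac{\gamma K^2}{(K^2+1)\xi_2}.
\]
From $t_1-1=\frac{K-1}{K^2+1}$ and $1-t_2=\frac{K^2-K}{K^2+1}$ we obtain
\begin{equation}\label{eq:balance}
\bar\kappa_j:=\sum_lP_{jl}\kappa_l=\frac{(1-\gamma)\kappa_j}{\xi_j}\qquad(j=1,2).
\end{equation}
The positive matrix $\mathsf T:=(1-\gamma)^{-1}P\operatorname{diag}(\xi_1^2,\xi_2^2)$ has the expansion
\[
\mathsf T=I+\frac{\gamma}{K^2+1}\begin{pmatrix}-K^2-2K&1\\K^2&-1-2K\end{pmatrix}+O(\gamma^2).
\]
Its Perron eigenvalue $\Lambda$ lies between its two column sums, so $\Lambda=1-2\theta_\star(K^2)\gamma+O(\gamma^2)$. Fix $\gamma$ so small that
\begin{equation}\label{eq:Lambda}
(1-\gamma)^{2\theta}<\Lambda<1.
\end{equation}
Fix an even integer $n\geq 2$ such that $m:=(1-\gamma)n$ and all the numbers $nP_{jl}$ are integers. From now on, constants may depend on these parameters but not on $r$.

\textbf{The graph.} Write $[n]:=\{1,\dots,n\}$. For $0\le i\le r$, let the layer $S_i$ be a copy of $[n]^i\times[m]^{r-i}$, the layers being disjoint. Join vertices of $S_{i-1}$ and $S_i$ if they agree outside coordinate $i$. Each vertex then has $n$ neighbors in the next layer and $m$ in the previous one. Attach $\gamma n$ new leaves to each vertex of $S_r$, and call the set of leaves $T$. Take two copies of this graph and identify their sets $T$. Finally, place on $T$ a cubic graph whose spectral gap is bounded below independently of $r$. Such graphs exist for all large even orders, since random cubic graphs are expanders; see \cite{HLW}. Let $Z$ be the union of the two copies of $S_0$, so that $\vol(Z)=2nm^r$.

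The degrees are bounded. To check the gap, let $h$ have mean zero on $T$, so that $|h|_T^2\le C\E(h)$. In either copy, $|h|_{S_r}\le|h|_T+\E(h)^{1/2}$. Let $\E_i$ be the energy of $h$ on the edges between $S_{i-1}$ and $S_i$. The triangle inequality on these edges gives $\sqrt n\,|h|_{S_{i-1}}\le\sqrt m\,|h|_{S_i}+\E_i^{1/2}$. Since $m<n$, iteration and Young's convolution inequality give $|h|_V^2\le C'\E(h)$. Hence $\lambda_2$ is bounded away from one.

\textbf{The costs and the solution.} Assign a type in $\{1,2\}$ to every word over $[n]$. The empty word has type $1$, and exactly $nP_{jl}$ of the one-letter extensions of a word of type $j$ have type $l$. The word of a vertex in $S_i$ consists of its first $i$ coordinates, and the vertex has the type of its word. For $v$ in the first copy, let $u_v$ be the product of the factors $\xi_{\text{type}}$ over all nonempty prefixes of its word. Let $u=0$ on $T$, and extend $u$ to the second copy with the opposite sign.

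If $v\in S_i$ has type $j$, give conductance $c_j$ to its edges to $S_{i-1}$. If $i=r$, give conductance $\bar\kappa_j$ to its edges to $T$. Edges inside $T$ have conductance one. All conductances lie in $[1,Q]$, and we take $f_e(x)=x^2/(2c_e)$.

Consider $v\in S_i$ of type $j$, with $i\ge1$. Its neighbors in $S_{i-1}$ have potential $u_v/\xi_j$, so the current entering $v$ is $m\gamma\kappa_ju_v/\xi_j$. The current leaving $v$ is $n\gamma\bar\kappa_ju_v$, both for $i<r$ and for $i=r$. These agree by \eqref{eq:balance}. On $T$ the currents balance by antisymmetry. Thus $p:=L_cu$ is a nonzero perturbation on $Z$, constant on each copy of $S_0$, and its response is $y_e=c_e\nabla_eu$.

Summing over words gives $|u|_{S_i}^2=m^r\sum_l(\mathsf T^i)_{1l}$, which is within constant factors of $m^r\Lambda^i$. Since $\Lambda<1$,
\begin{equation}\label{eq:layers}
\|y\|^2\le Cm^r,\qquad|u|_{S_r}^2\ge C^{-1}m^r\Lambda^r.
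\end{equation}

\textbf{Avoiding $U$.} Let $M:=(1-\gamma)^{-r}/(4n)$, and suppose that $\vol(U)\le M\vol(Z)=n^r/2$. At most $n^r/2$ edges meet $U$. So at least half of the vertices of $S_r$, in the first copy, have an edge to $T$ that lies in $\out(U)$. Call the set of these vertices $S$. Then $\|y\|_{\out(U)}\ge|u|_S$.

Now relabel the words by independent uniform permutations of $[n]$, one for each coordinate. This produces another admissible assignment of types, with the same $p$, $\|y\|$ and $|u|_{S_r}$. The expectation of $u_v^2$ is the same for all $v\in S_r$. Hence some relabeling has $|u|_S^2\ge|u|_{S_r}^2/2$. For the corresponding costs, \eqref{eq:layers} gives $\|y\|_{\out(U)}\ge(2C)^{-1}\Lambda^{r/2}\|y\|$. By \eqref{eq:Lambda}, this exceeds $M^{-\theta}\|y\|$ for all large $r$.
\end{proof}

\section{Vertex-transitive graphs}

\subsection{A Poincar\'e inequality summed over scales}

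Let $G$ be vertex-transitive of degree $k$ with unit weights, and fix $o\in Z$. Let $\Pi_t$ be the spectral projection of $L$ on $[0,t]$. It commutes with automorphisms, so its diagonal entries have a common value $\mu(t)>0$. All its entries are at most $\mu(t)$ in absolute value. Define an invariant pseudometric by
\[
\Delta_t(v,v')^2:=(\one_v-\one_{v'})^TL^+\Pi_t(\one_v-\one_{v'}).
\]
The sum of $\Delta_t^2$ over all edges is $\operatorname{tr}(LL^+\Pi_t)\le|V|\mu(t)$. By transitivity,
\begin{equation}\label{eq:foster}
\sum_{v'\sim v}\Delta_t(v,v')^2\le2\mu(t)\qquad\text{for every }v.
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:lip}
|h_v-h_{v'}|\le\Delta_t(v,v')\,\E(h)^{1/2}\qquad\text{whenever }h=\Pi_th.
\end{equation}

Let $R\ge32\vol(Z)$ and $J:=\lfloor(\log_2R)/11\rfloor$. For $0\le i\le J$ put
\[
t_i:=2^{-11i}R^{-2},\qquad
\delta_i^2:=t_i\sum_{j=i}^J2^{i-j}\frac{\Delta_{t_j}^2}{\mu(t_j)},\qquad
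S_i:=\{v:\delta_i(o,v)\le1\}.
\]
Each $\delta_i$ is an invariant pseudometric. The definition and \eqref{eq:foster} give
\begin{equation}\label{eq:metrics}
\delta_{i+1}\le\delta_i/32,\qquad\sum_{v'\sim v}\delta_i(v,v')^2\le4t_i.
\end{equation}
In particular, every edge has $\delta_i$-length at most $2/R\le1/16$. Since $Z$ is connected, $Z\subseteq S_0\subseteq\dots\subseteq S_J$.

\begin{lemma}\label{lem:poincare}
We have $|S_i|\le4/\mu(t_i)$ for all $i$. If $S_J\ne V$, then for every $h\in\mathbb R^V$ there are numbers $a_0,\dots,a_J$ such that
\[
\sum_{i=0}^Jt_i\,|h-a_i|_{S_i}^2\le30\,\E(h).
\]
\end{lemma}

\begin{proof}
The first claim is the volume argument of \cite{LO}. For $v\in S_i$,
\[
2\mu(t_i)-2(\Pi_{t_i})_{ov}=|\Pi_{t_i}(\one_o-\one_v)|_V^2\le t_i\Delta_{t_i}(o,v)^2\le\mu(t_i).
\]
So $(\Pi_{t_i})_{ov}\ge\mu(t_i)/2$ on $S_i$, while $\sum_v(\Pi_{t_i})_{ov}^2=\mu(t_i)$.

Suppose that $S_J\ne V$, and let $i<J$. By \eqref{eq:metrics}, some vertex has $\delta_i$-distance greater than $32$ from $o$. On a path from $o$ to that vertex, choose $v_0,\dots,v_7$ with $3l\le\delta_i(o,v_l)\le3l+1/16$. The closed unit $\delta_i$-balls around these points are disjoint and contained in $S_{i+1}$. By transitivity each has $|S_i|$ elements. Thus $|S_{i+1}|\ge8|S_i|$, and so
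\begin{equation}\label{eq:packing}
|S_i|\,\mu(t_j)\le4\cdot8^{i-j}\qquad(i\le j\le J).
\end{equation}

Take $a_i:=(\Pi_{t_i}h)_o$. For each $\xi>0$, the sum of those $t_i$ that are smaller than $\xi$ is at most $2\xi$. Hence
\[
\sum_it_i\,|h-\Pi_{t_i}h|_V^2\le2\E(h).
\]
For the low frequencies, let $h^j:=(\Pi_{t_j}-\Pi_{t_{j+1}})h$ for $j<J$, and $h^J:=\Pi_{t_J}h$. Then $\Pi_{t_i}h=\sum_{j\ge i}h^j$ and $\sum_j\E(h^j)\le\E(h)$. For $v\in S_i$ and $j\ge i$ we have $t_i\Delta_{t_j}(o,v)^2\le2^{j-i}\mu(t_j)$. So \eqref{eq:lip} and \eqref{eq:packing} give
\[
\sqrt{t_i}\,|\Pi_{t_i}h-a_i|_{S_i}\le\sum_{j\ge i}\big(2^{j-i}|S_i|\,\mu(t_j)\,\E(h^j)\big)^{1/2}\le2\sum_{j\ge i}2^{i-j}\E(h^j)^{1/2}.
\]
By Young's inequality, the $\ell_2$-norm over $i$ of the right-hand side is at most $4\E(h)^{1/2}$. The lemma follows because $(4+\sqrt2)^2<30$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trans}}

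\begin{proof}
Let $\gamma_0:=10^{-5}$ and $R:=N^{1/20}$. If $R<32\vol(Z)$, take $U=Z$. The asserted bound is then at least $Q\|y\|$, so it follows from Lemma \ref{lem:red}. Assume now that $R\ge32\vol(Z)$. By Lemma \ref{lem:red} it suffices to find $U\supseteq Z$, depending only on $G$, $Z$ and $R$, such that
\begin{equation}\label{eq:goal}
\vol(U)\le R^{20},\qquad\B(U)\le4R^{-1/(3100\sqrt Q)}\|y\|.
\end{equation}
We may then pass to the component of $U$ that contains $Z$. Let $\tau:=R^{-3}$. We distinguish two cases according to the amount of spectrum below $\tau$.

\textbf{Case 1: $\mu(\tau)>R^{-19}$.} Take $U=S_J$. Since $t_J\ge\tau$, Lemma \ref{lem:poincare} gives $\vol(U)\le4kR^{19}\le R^{20}$. If $U=V$ then $\B(U)=0$, so assume $U\ne V$. Let $m:=\lceil280\sqrt Q\rceil$. We claim that
\begin{equation}\label{eq:halve}
\B(S_{l+m})\le\tfrac12\B(S_l)\qquad(0\le l\le J-m).
\end{equation}
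This gives $\B(U)\le2^{-\lfloor J/m\rfloor}\|y\|$, which implies \eqref{eq:goal}.

For $1\le i\le J$ let $\psi_i:=[4\delta_i(o,\cdot)-1]_0^1$. By \eqref{eq:metrics}, $\psi_i=0$ on $S_{i-1}$ and $\psi_i=1$ outside $S_i$, and
\[
\sum_{v'\sim v}(\psi_i(v)-\psi_i(v'))^2\le64t_i.
\]
If $\nabla_e\psi_i\ne0$, both endpoints of $e$ have $\delta_i(o,\cdot)\in(3/16,9/16)$, so they lie in $S_i\setminus S_{i-1}$. In particular, the gradients $\nabla\psi_i$ have disjoint supports.

Let $h^0$ attain $\B(S_l)$, normalized so that $h^0=u$ outside $S_l$. Let $a_i$ be the numbers given by Lemma \ref{lem:poincare} for $h^0$, and define
\[
h:=\frac1m\sum_{i=l+1}^{l+m}\psi_i\,(u-a_i).
\]
Then $h=0$ on $Z$, and $h-u$ is constant outside $S_{l+m}$. Let a bar denote the average over the two endpoints of an edge. The product rule gives $\nabla h=\Psi\nabla u+q$, where
\[
\Psi:=\frac1m\sum_i\bar\psi_i\in[0,1],\qquad q:=\frac1m\sum_i(\bar u-a_i)\nabla\psi_i.
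\]
The vector $q$ is supported on $\out(S_l)$, where $u$ and $h^0$ agree. By disjointness of the supports and Lemma \ref{lem:poincare},
\[
\sum_ec_eq_e^2\le\frac{32Q}{m^2}\sum_it_i|h^0-a_i|_{S_i}^2\le\frac{960Q}{m^2}\B(S_l)^2\le\frac1{81}\B(S_l)^2.
\]
Since $\E_c(u,h)=p^Th=0$,
\[
\sum_ec_e\Psi_e^2(\nabla_eu)^2\le\sum_ec_e\Psi_e(\nabla_eu)^2=-\sum_ec_eq_e\nabla_eh^0\le\frac19\B(S_l)^2.
\]
Therefore $\E_c(h)^{1/2}\le(\frac13+\frac19)\B(S_l)$, which proves \eqref{eq:halve}.

\textbf{Case 2: $\mu(\tau)\le R^{-19}$.} Define $g$ by \eqref{eq:green} with $\kappa=\tau/k$, and take $U=\{g>1/R\}$. By Lemma \ref{lem:level}, $U$ is connected and $k|U|=\vol(U)\le2k\vol(Z)R^4\le R^6$. Put
\[
\sigma:=\frac1{7\sqrt Q},\qquad\phi:=-\sigma\log[g]_{1/R}^1,\qquad\Phi:=\sigma\log R.
\]
We have $0\le e^\Phi-e^\phi\le e^\Phi\one_U$, and $\Pi_\tau$ fixes constants. Hence $(\Pi_\tau e^\phi)_o\ge e^\Phi(1-|U|\mu(\tau))>0$. So we can choose $a$ such that $h=e^\phi(u-a)$ and $h':=\Pi_\tau h$ satisfy $h'_o=0$.

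Let $U^+$ consist of $U$ and its neighbors. It has at most $2k|U|$ vertices, all within distance $|U|$ of $o$. By \eqref{eq:foster} and \eqref{eq:lip}, $(h'_v)^2\le2|U|^2\mu(\tau)\E(h)$ on $U^+$. Consider the norm $\mathcal N(\zeta):=(\E(\zeta)+\tau|\zeta|_V^2)^{1/2}$. The spectral theorem gives $\mathcal N(h-h')^2\le2\E(h)$. Also
\[
\mathcal N(h'\one_{U^+})^2\le3k\,|h'|_{U^+}^2\le12k^2|U|^3\mu(\tau)\E(h)\le\E(h).
\]
Thus $\zeta:=h-h'+h'\one_{U^+}$ agrees with $h$ on $U^+$ and satisfies $\mathcal N(\zeta)^2\le6\E(h)$.

Every edge with $\nabla_e\phi\ne0$ has both endpoints in $U^+$. Lemma \ref{lem:hardy}, applied with condition number one, therefore gives
\[
\mathcal R_c(\phi,h)\le4\sigma^2Q\,\mathcal R_w(\tfrac12\log g,\zeta)\le4\sigma^2Q\,\mathcal N(\zeta)^2\le\tfrac{24}{49}\E_c(h).
\]
By Lemma \ref{lem:agmon}, $\B(U)\le\sqrt2R^{-\sigma}\|y\|$. This implies \eqref{eq:goal}.
\end{proof}

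\subsection{The grid}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
Write vertices as $z=(z_1,z_2)$ with coordinates in $(-m/2,m/2]$. Implied constants depend only on $Q$. Let $c_e=Q$ if both endpoints of $e$ satisfy $z_1\ne0$ and $|z_2|\le|z_1|$, and let $c_e=1$ otherwise. Take $f_e(x)=x^2/(2c_e)$.

The potential $u=L_c^+p$ is odd in $z_1$, so it vanishes for $z_1\in\{0,m/2\}$. By the maximum principle it is positive on $\Omega:=\{0<z_1<m/2\}$. The equation $L_cu=p$ gives $u_{(1,0)}\ge1/(4Q)$ and $u_{(1,\pm1)}\ge1/(16Q)$. For $\psi$ supported on $\Omega$, we have $\E_c(u,\psi^2/u)\ge0$, and hence
\begin{equation}\label{eq:picone}
\sum_{e=(v,v')\subseteq\Omega}c_eu_vu_{v'}\big(\nabla_e(\psi/u)\big)^2=\E_c(\psi)-\E_c(u,\psi^2/u)\le\E_c(\psi).
\end{equation}
On $\Omega$ take $\psi(z):=\min\{1,z_1/|z_2|\}\,[2-\|z\|_\infty/(2r)]_0^1$. For $1\le i<2r$, the horizontal edges at height $i$ inside the square $\|z\|_\infty\le2r$ contribute $1/i$ to $\E_c(\psi)$. The vertical edges in this square between heights $i$ and $i+1$ contribute $\sum_{l\le i}l^2/(i(i+1))^2\le1/(3i)$. The same holds at negative heights. All remaining edges contribute $O(1)$ in total. Therefore $\E_c(\psi)\le\frac83\log r+O(1)$.

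On the wedge $X:=\{1\le z_1\le2r,\ |z_2|\le z_1\}$ we have $\psi=1$ and $c=Q$. Since $(s-t)^2/(st)\ge\log^2(s/t)$ for $s,t>0$, \eqref{eq:picone} gives
\[
\sum_{e\subseteq X}(\nabla_e\log u)^2\le\frac8{3Q}\log r+O(1).
\]
The $i$-th column of $X$ has $2i+1$ vertices. Move the uniform probability measure on this column to that on the next, first horizontally and then vertically. Each horizontal edge carries $1/(2i+1)$. For $0\le l\le i$, the vertical edge between heights $l$ and $l+1$ carries $(2l+1)/((2i+1)(2i+3))$, as does its mirror image. The sum of the squares of these flows is
\[
\frac1{2i+1}+\frac{2(i+1)}{3(2i+1)(2i+3)}\le\frac2{3i},
\]
and different values of $i$ use disjoint edges. By Cauchy--Schwarz, the averages of $\log u$ over any two columns of $X$ differ by at most $\frac4{3\sqrt Q}\log r+O(1)$. Thus every column contains a vertex with $u\ge C^{-1}r^{-4/(3\sqrt Q)}$.

For $r<i\le2r$, the cycle $\{\|z\|_\infty=i\}$ has $8i$ edges, all in $\out(U_r)$. It contains such a vertex and also a vertex where $u=0$. Since $|y_e|\ge|\nabla_eu|$, it contributes at least $C^{-2}r^{-8/(3\sqrt Q)}/(8i)$ to $\|y\|_{\out(U_r)}^2$. Summing over $i$ and using $\|y\|^2\le2Q$ completes the proof.
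\end{proof}

\section{Localized algorithm}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Let $\hat u$ be as in the proof of Lemma \ref{lem:red}. If $\vol(U)\le\vol(V)/2$, let $\mathcal H$ be the space of functions supported on $U$. If $U=V$, let $\mathcal H:=\{h:d^Th=0\}$, and normalize $\hat u$ to lie in $\mathcal H$. In both cases the iterates $z^t$ lie in $\mathcal H$. By \eqref{eq:gap} and Cauchy--Schwarz,
\[
\tfrac12(1-\lambda)\|h\|_D^2\le\E(h)\le2\|h\|_D^2\qquad(h\in\mathcal H).
\]
By \eqref{eq:cond}, $x^t_e-x^U_e=c^t_e\nabla_e(z^t-\hat u)$ for some $c^t_e\in[w_e,Qw_e]$. So one step of \eqref{eq:alg} multiplies $z^t-\hat u$ by the principal submatrix of $I-(2Q)^{-1}D^{-1}L_{c^t}$ on $U$. On $\mathcal H$ this map is self-adjoint for $\|\cdot\|_D$, with spectrum in $[0,1-(1-\lambda)/(4Q)]$. Hence
\[
\|x^t-x^U\|\le\sqrt2\,Q\,\|z^t-\hat u\|_D\le\frac{2Q}{\sqrt{1-\lambda}}\,e^{-t(1-\lambda)/(4Q)}\,\E(\hat u)^{1/2}.
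\]
Finally, $\E(\hat u)\le(x^U-x^\star(b))^T\nabla\hat u=p^T\hat u=y^T\nabla\hat u\le\|y\|\,\E(\hat u)^{1/2}$.
\end{proof}

\end{document}
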